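\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathsf{B}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Nt}{\widetilde{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Causal Identifiability for Time-Varying Filters\\ by Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The causal direction between two time series is identifiable when an additive
noise model fits in one direction only. For Gaussian processes linked by a
time-varying filter and stationary noise, the main theorem of Du and Xiang
gives two conditions that any backward model must satisfy. We give a short
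proof based on one observation: their operator equation says that the backward
residual is orthogonal to the deconvolved effect. Independence, uniqueness and
the residual covariance can all be read off from this. The original statement
needs two corrections, one to the indices of a sum and one to the meaning of
invertibility for unbounded filters, and we show by example that it is false
without them.
\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{bservational} data alone do not determine a structural causal
model~\cite{pearl}. The direction of an edge can be recovered once the
mechanisms are restricted, for instance to linear maps with non-Gaussian
noise~\cite{shimizu} or, generically, to nonlinear maps with additive
noise~\cite{hoyer}. This approach was carried over to time series
in~\cite{peters}, and~\cite{huang} showed that coefficients which change over
time can make even a linear model with Gaussian noise identifiable.

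Du and Xiang~\cite{dx} consider an effect obtained by passing a Gaussian cause
through a time-varying filter and adding stationary noise. Their main
result~\cite[Theorem~1]{dx}, restated in~\cite{dx2}, says that a backward model
forces an operator equation to be solvable and a certain double sum to be
constant in time. The only proof we know is theirs~\cite[Appendix~A]{dx}. It
substitutes the forward model into the backward residual and obtains uniqueness
from an auxiliary lemma. It then expands a cross-covariance and an
auto-covariance as products of noncommuting operators in two time variables,
rearranges the first, and uses the result to cancel terms in the second.

This note makes three contributions. First, we replace the substitution, the
lemma and both expansions by a single orthogonality relation. If $Y=\Phi X+N$
and $\Theta$ inverts $\Phi$, then
\[
  Z=X+\Theta N
\]
is the effect with the filter undone, and the operator equation states exactly
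that the residual is orthogonal to $Z$. Second, the same argument gives stronger
conclusions: uniqueness holds almost surely rather than in distribution, and the
second condition holds for every solution rather than for some solution. Third,
we correct two defects in the statement in~\cite{dx,dx2}, and we settle the
i.i.d.\ case, which was affected by one of them.

The tools are classical. The orthogonality principle is the basis of linear
least-squares estimation~\cite{ksh}, where it is also standard to undo an
invertible filter before removing noise. For a finite-dimensional model
$y=Ax+n$, the covariance formula~\eqref{eq:cov} below corresponds to the
familiar relation $K=\Sigma A^{\top}R^{-1}$ between the optimal gain $K$, the
error covariance $\Sigma$ and the noise covariance $R$. For the present model
that formula appears in the proof in~\cite{dx}. What we add is the reading of
the operator equation through $Z$. No result of~\cite{dx,dx2} is used.

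Section~\ref{sec:iden} describes the model, states the theorem and explains the
corrections. The whole proof of the theorem is in Appendix~\ref{app:thm}, and
Appendix~\ref{app:iid} treats the i.i.d.\ case.

\subsection{Notation}

Processes are real, have mean zero and are indexed by $\mathbb{Z}$. We
abbreviate $\{X_t\}$ to $X$. Covariance is the inner product
$\ip{U}{V}=\mathsf{E}[UV]$ of $L^2$, so it commutes with mean-square limits.
We put $\gamma_{XX}(t,u)=\ip{X_t}{X_u}$ and, for a (wide-sense) stationary
process $N$, $\gamma_{NN}(h)=\ip{N_t}{N_{t+h}}$. For two processes,
$X\perp Y$ means that $\ip{X_t}{Y_u}=0$ for all $t,u$, and $X\indep Y$ denotes
independence. The two are equivalent for jointly Gaussian processes. The
operators $\Phi,\Theta,\Psi,H$ have coefficients $\phi,\theta,\psi,\eta$.

\section{Identifiability of the bivariate model}
\label{sec:iden}

\subsection{Time-varying filter and stationary noise}

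Let $\B$ be the lag. An \emph{operator}
$H_t(\B)=\sum_{j\ge0}\eta_{t,j}\B^j$ has real coefficients with
$\sum_j|\eta_{t,j}|<\infty$ for each $t$, and acts by
\[
  (HY)_t=\sum_{j\ge0}\eta_{t,j}Y_{t-j}.
\]
It is thus a lower triangular matrix with $(t,t-j)$ entry $\eta_{t,j}$. On a
function of two times, $H_t(\B)$ acts on the variable named in its subscript.

Random series are summed in mean square. For Gaussian terms this is no
restriction, since convergence in probability implies mean-square convergence.
The series $HY$ exists for every operator $H$ when $Y$ has bounded variances,
in particular when $Y$ is stationary. We do not assume bounded variances for
the cause or the effect. Instead, an operator to be applied to $Y$ is always
understood to be one for which $HY$ exists.

The \emph{forward model} of~\cite{dx} is a jointly Gaussian pair $(X,Y)$ with
\begin{equation}
  Y=\Phi X+N,\qquad N\indep X,
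  \label{eq:forw}
\end{equation}
where $N$ is stationary and $\Phi$ has finite order $p$, that is,
$\phi_{t,j}=0$ for $j>p$. The filter is assumed \emph{invertible}: there is an
operator $\Theta$ with $\Theta\Phi=1$, in the sense that
\begin{equation}
  \Theta(\Phi c)=c\quad\text{for every bounded real sequence }c.
  \label{eq:inv}
\end{equation}
Taking $c$ to be a unit impulse gives the matrix identity $\Theta\Phi=I$.
Conversely, by Fubini's theorem, the matrix identity implies~\eqref{eq:inv}
whenever $\Phi$ has bounded coefficients or $\Theta$ has finite order. The
remaining case is discussed in Section~\ref{sec:corr}.

A \emph{backward model} consists of an operator $\Psi$, possibly of infinite
order, and a stationary process $\Nt$ with
\begin{equation}
  X=\Psi Y+\Nt,\qquad \Nt\indep Y.
  \label{eq:back}
\end{equation}
When there is none, the direction $x\to y$ is \emph{identifiable}.

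\subsection{Identifiability}

The following is~\cite[Theorem~1]{dx} in corrected and slightly strengthened
form.

\begin{theorem}
\label{thm:main}
Suppose that $(X,Y)$ satisfies~\eqref{eq:forw} and~\eqref{eq:inv}. Define
\[
  \alpha(t,u)=\Phi_u(\B)\gamma_{XX}(t,u)+\Theta_t(\B)\gamma_{NN}(u-t),
\]
and let $\Oc$ be the class of operators $H$ that solve
\begin{equation}
  \gamma_{XX}(t,u)=H_u(\B)\alpha(t,u)\quad\text{for all }t,u.
  \label{eq:op}
\end{equation}
If a backward model exists, then the following hold.
\begin{enumerate}[(I)]
\item \emph{Independence condition.} The class $\Oc$ is nonempty, and
$X-HY\indep Y$ for every $H\in\Oc$. Any two members of $\Oc$ give almost surely
the same process $HY$, whose distribution is therefore unique.
\item \emph{Stationarity condition.} For every $H\in\Oc$, the sum
\begin{equation}
  \sum_{j\ge0}\sum_{k\ge0}\eta_{t,j}\,\theta_{t,k}\,\gamma_{NN}(k-j)
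  \label{eq:sum}
\end{equation}
equals $\Var(\Nt_t)$, and so does not depend on $t$.
\end{enumerate}
\end{theorem}

The proof, given in Appendix~\ref{app:thm}, rests on the fact that
$\gamma_{XX}$ and $\alpha$ are the covariances of one process $Z$ with $X$ and
with $Y$.

\begin{remark}
The proof also gives a converse. Whether or not a backward model exists, every
$H\in\Oc$ has a residual that is independent of $Y$ and has
covariance~\eqref{eq:cov}. Hence a backward model exists if and only if $\Oc$
contains an operator for which~\eqref{eq:cov} depends only on $u-t$.
\end{remark}

For i.i.d.\ cause and noise, \cite[Corollary~1]{dx} gives a recursion for $\Psi$
and leaves its summability and the stationarity of $\Nt$ to be checked.
Orthogonality decides the question directly (Appendix~\ref{app:iid}).

\begin{proposition}
\label{prop:iid}
Let $X$ and $N$ in~\eqref{eq:forw} be i.i.d.\ with positive variances. A
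backward model exists if and only if $\phi_{t,j}=0$ for all $t$ and all
$j\ge1$, and $|\phi_{t,0}|$ is constant.
\end{proposition}

\begin{remark}
The case $p=0$ is~\cite[Corollary~2]{dx}. Lags are excluded because $\Psi$
cannot use future values of $Y$. This is in the spirit of the characterization
of one-sided regressions by Sims~\cite{sims}.
\end{remark}

\subsection{Corrections to the original statement}
\label{sec:corr}

In place of~\eqref{eq:sum}, the statement in~\cite{dx,dx2} has
\begin{equation}
  \sum_{j\ge1}\sum_{k\ge1}\eta_{t,j}\,\theta_{t-j,k}\,\gamma_{NN}(k-j).
  \label{eq:printed}
\end{equation}
The proof in~\cite{dx} presents this as the variance of the residual,
so~\eqref{eq:sum} is the intended quantity. The slip occurs in its last step,
where a correct two-time covariance is evaluated at equal times.
With~\eqref{eq:printed}, condition (II) is false.

\smallskip
\noindent{\bf Example 1.}
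Let $X$ and $\xi$ be independent i.i.d.\ standard Gaussian processes. Put
$\epsilon_t=1$ for $t\ge0$ and $\epsilon_t=-1$ for $t<0$, and take
\[
  \Phi_t(\B)=\epsilon_t-\tfrac12\epsilon_{t-1}\B,\qquad
  N_t=\xi_t-\tfrac12\xi_{t-1}.
\]
Then $\theta_{t,k}=\epsilon_t2^{-k}$, and $Y_t=U_t-\frac12U_{t-1}$ for the
i.i.d.\ process $U_t=\epsilon_tX_t+\xi_t$. The operator $\Psi=\frac12\Theta$
gives $(\Psi Y)_t=\frac12\epsilon_tU_t$. Its residual
$\Nt_t=\frac12(X_t-\epsilon_t\xi_t)$ is i.i.d.\ and independent of $U$, so this
is a backward model.

By (I), every $H\in\Oc$ satisfies $(HY)_t=\frac12\epsilon_tU_t$. Comparing the
coefficients of $U_t,U_{t-1},\dots$ forces $\eta_{t,j}=\epsilon_t2^{-j-1}$. The
only nonzero noise covariances are $\gamma_{NN}(0)=\frac54$ and
$\gamma_{NN}(\pm1)=-\frac12$. Thus $\sum_{k\ge1}2^{-k}\gamma_{NN}(k-j)$ is
$\frac12$ for $j=1$ and $0$ for $j\ge2$. It follows that~\eqref{eq:printed}
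equals $\epsilon_t\epsilon_{t-1}/8$, which is $-\frac18$ at $t=0$ and $\frac18$
elsewhere. The sum~\eqref{eq:sum} equals $\frac12$ for all $t$.
\smallskip

The second correction concerns only filters with unbounded coefficients.
Equality of operators is defined coefficientwise in~\cite{dx}, but the proof
there cancels $\Theta\Phi$ in front of a covariance sequence, as
in~\eqref{eq:inv}. Under the matrix identity alone, condition (I) is false.

\smallskip
\noindent{\bf Example 2.}
Let $\Phi_t(\B)=2^{-t}(1-\B)$ and $\theta_{t,k}=2^{t-k}$, so that
$\Theta\Phi=I$ as matrices. Let all the $X_t$ equal one standard Gaussian
variable, and let $N$ be i.i.d.\ standard Gaussian. Then $Y=N$, and $\Psi=0$,
$\Nt=X$ is a backward model. Here $\alpha(t,u)$ is $2^u$ for $u\le t$ and $0$
otherwise. The right side of~\eqref{eq:op} is at most $2^t\sum_j|\eta_{u,j}|$,
which tends to $0$ as $t\to-\infty$, while the left side is $1$. Hence $\Oc$ is
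empty.
\smallskip

\begin{remark}
No case in which the theorem is true escapes our proof. Apart from the matrix
identity, it uses~\eqref{eq:inv} only in~\eqref{eq:exist}, for the sequences
$c_t=\ip{\Nt_t}{\Nt_u}$, and this much is necessary. Indeed, if $H\in\Oc$, its
residual equals $\Nt$ by uniqueness of the projection. Then $\Nt\perp Z$
by~\eqref{eq:key}, and the first equality in~\eqref{eq:exist} gives
$\Theta(\Phi c)=c$.
\end{remark}

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

\begin{IEEEproof}
Set $Z=X+\Theta N$. Since $X\perp N$,
\[
  \ip{Z_t}{X_u}=\gamma_{XX}(t,u),\qquad \ip{Z_t}{Y_u}=\alpha(t,u).
\]
For an operator $H$ with residual $W=X-HY$, the two sides of~\eqref{eq:op}
therefore differ by $\ip{Z_t}{W_u}$. That is,
\begin{equation}
  H\in\Oc\iff W\perp Z.
  \label{eq:key}
\end{equation}

Moreover $\Phi Z=Y$. Indeed, by triangularity the identity $\Theta\Phi=I$
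restricts to every finite interval of times, and a left inverse of a square
matrix is a right inverse. So $\Phi\Theta=I$, and $\Phi(\Theta N)=N$ because
$\Phi$ has finite order.

(I) If $H\in\Oc$, then $W$ is orthogonal to $\Phi Z=Y$, hence independent of
it. Thus $(HY)_t$ is the orthogonal projection of $X_t$ onto the closed linear
span of $Y$, which does not depend on $H$.

To see that $\Psi\in\Oc$, fix $u$ and put $c_t=\ip{\Nt_t}{\Nt_u}$, which is
bounded by stationarity. As $\Nt\perp Y$, \eqref{eq:back} gives
$\ip{X_t}{\Nt_u}=c_t$, and then~\eqref{eq:forw} gives
$\ip{N_t}{\Nt_u}=-(\Phi c)_t$. Hence
\begin{equation}
  \ip{Z_t}{\Nt_u}=c_t-(\Theta(\Phi c))_t=0,
  \label{eq:exist}
\end{equation}
and~\eqref{eq:key} applies.

(II) Let $H\in\Oc$. Using in turn $W\perp Y$, $W\perp Z$ and $X\perp N$, we get
\begin{align}
  \ip{W_t}{W_u}&=\ip{X_t}{W_u}=-\ip{(\Theta N)_t}{W_u}\nonumber\\
  &=\ip{(\Theta N)_t}{(HN)_u}\nonumber\\
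  &=\sum_{j,k\ge0}\eta_{u,j}\,\theta_{t,k}\,\gamma_{NN}(u-t+k-j).
  \label{eq:cov}
\end{align}
By (I), $W=\Nt$. Taking $u=t$ shows that~\eqref{eq:sum} equals the constant
$\Var(\Nt_t)$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:iid}}
\label{app:iid}

\begin{IEEEproof}
Let $\sigma_X^2$ and $\sigma_N^2$ be the two variances. Suppose
that~\eqref{eq:back} holds, and put $w=\Var(\Nt_t)$. The variable $\Nt_u$ lies
in the closed span of $\{X_v,N_v:v\le u\}$, so it is orthogonal to $X_t$ and
$N_t$ for $t>u$. Since $\ip{X_t}{\Nt_u}=\ip{\Nt_t}{\Nt_u}$ is symmetric in $t$
and $u$, it vanishes for all $t\ne u$, and it equals $w$ for $t=u$.

Substituting~\eqref{eq:forw} into $\ip{Y_t}{\Nt_{t-j}}=0$ now gives
\[
  w\phi_{t,j}=0\quad(j\ge1),\qquad w\phi_{t,0}=\psi_{t,0}\sigma_N^2 .
\]
Also $w=\ip{X_t}{\Nt_t}=\sigma_X^2(1-\psi_{t,0}\phi_{t,0})$. Eliminating
$\psi_{t,0}$ yields
\begin{equation}
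  w\left(\sigma_X^{-2}+\phi_{t,0}^2\,\sigma_N^{-2}\right)=1.
  \label{eq:w}
\end{equation}
Therefore $w>0$, $|\phi_{t,0}|$ is constant, and $\phi_{t,j}=0$ for $j\ge1$.

Conversely, under these conditions on $\Phi$, define $w$ by~\eqref{eq:w} and
put $\psi_{t,0}=w\phi_{t,0}/\sigma_N^2$. Then $X_t-\psi_{t,0}Y_t$ is orthogonal
to $Y_t$ and has variance $w$. The pairs $(X_t,Y_t)$ are independent across
time, so this residual is i.i.d.\ and independent of $Y$.
\end{IEEEproof}

\end{document}
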